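# THE COLDEST COHERENT DECODER: A SHARP TAIL EXPONENT UNDER RANDOM REFINEMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How strongly can a decoder suppress unlikely outcomes if splitting them at random must leave its output law unchanged? Invariance to every refinement is known to force full sampling. We show that invariance on average, under independent Dirichlet splits, permits sharpening down to a critical temperature $1/\beta_+>0$ and no further. Every warmer temperature is matched within constant factors by an exactly invariant decoder. Among invariant decoders that preserve rank, the least probability that can be given to outcome $y$ is $\min\{1/|\mathcal Y|,\ p_y^{\beta_+}/\sum_zp_z^{\beta_+}\}$, up to factors polylogarithmic in that quantity. The bound is stable under approximate invariance. A locally averaged version holds for all label-blind decoders. We also determine the cost of hard truncation: the least mean total-variation gap of a rank-preserving decoder supported on the Min-p($\lambda$) set is $(|v_+|+o(1))/\log(1/\lambda)$. The constants are the freezing point and front speed of a branching random walk. For eight-way Dirichlet(1) splitting, $1/\beta_+\approx.247$ and $|v_+|\approx.930$.

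## 1 INTRODUCTION

A decoder that sees only probability masses cannot generally tell whether two atoms stand for the same outcome. Anonymous (2027) shows that dividing each token's mass among virtual children changes the output of nucleus sampling (Holtzman et al., 2020), Top-k, and Min-p (Nguyen et al., 2025). Proposition B.3 of that paper shows that only full sampling commutes with all refinements. It leaves room for invariance to restricted classes, and the paper's experiments suggest one: each token receives its own Dirichlet split vector. We ask how sharp a decoder can be if it is invariant to this random refinement.

**There is a lowest temperature compatible with random refinement.** Above it, temperature sampling can be made exactly invariant by multiplying its weights by suitable independent noise. Below it, no rank-preserving or label-blind invariant rule has the required tail decay.

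The limit comes from iteration. A decoder invariant to one round of splitting is invariant to many, and the log-masses then form a branching random walk. Descendants of a light token reach the same masses as descendants of a heavy one, where the decoder must treat them alike. The decoder might try to avoid them by choosing among the few most extreme atoms. But invariance makes its choices at successive depths follow one line of descent, and no such line stays extreme for long.

The main contribution is this lower bound, which assumes no parametric form and no continuity. We complement it with matching decoders, built from classical fixed points of the smoothing transform, and with the sharp asymptotic gap under a Min-p support constraint.

## 2 MEAN COHERENCE AND THE CRITICAL EXPONENTS

A *decoder* $D$ is a family of Borel maps, each sending strictly positive laws on a finite alphabet $\mathcal Y$ to laws on $\mathcal Y$. It is *rank-preserving* if $p_y>p_z$ implies $D(p)_y\ge D(p)_z$. It is *label-blind* if it commutes with permutations of the alphabet. Temperature, Top-p, Top-k, and Min-p all preserve rank. Write
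$$T_\beta(p)_y=p_y^\beta\Big/\sum_zp_z^\beta$$
for sampling at inverse temperature $\beta$.

Fix an integer $m\ge2$ and $a>0$. Give each outcome an independent vector $W_y\sim\mathrm{Dirichlet}(a,\dots,a)$ of length $m$. Set $L_W(p)(y,j)=p_yW_{yj}$ and $\pi(y,j)=y$. The refined decoder and the *mean gap* are
$$KD(p)=\mathbb E\,\pi_\#D(L_W(p)),\qquad g(D)=\sup_p\mathrm{TV}\big(KD(p),D(p)\big).\tag{1}$$
The supremum includes all alphabet sizes. We call $D$ *mean-coherent* if $g(D)=0$. If splits are redrawn at every generation step and the model receives only parent tokens, a mean-coherent decoder has the same path law with and without refinement.

Let $p^{(n)}$ be the law after $n$ independent rounds of splitting. Then $K^nD(p)=\mathbb E\,\pi_\#D(p^{(n)})$, where $\pi$ now maps each atom to its original parent. Telescoping and convexity of TV give
$$\mathrm{TV}\big(K^nD(p),D(p)\big)\le n\,g(D).\tag{2}$$

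For one split vector $(W_1,\dots,W_m)$ and $\beta>-a$, define
$$\varphi(\beta)=\log\mathbb E\sum_jW_j^\beta=\log\frac{m\,\Gamma(a+\beta)\Gamma(ma)}{\Gamma(a)\Gamma(ma+\beta)},\qquad s(\beta)=\varphi(\beta)-\beta\varphi'(\beta).\tag{3}$$
Here $\varphi'<0<\varphi''$ and $s'=-\beta\varphi''$. Also $s(0)=\log m$ and $s(1)=-\varphi'(1)>0$. The pole of $\Gamma$ and Stirling's formula show that $s\to-\infty$ at both ends of its domain. Thus $s$ has exactly two zeros, $\beta_-<0$ and $\beta_+>1$. Put
$$J=[\beta_-,\beta_+],\qquad v_\pm=\varphi'(\beta_\pm)=\varphi(\beta_\pm)/\beta_\pm,\qquad\text{so that } v_-<v_+<0.$$
Positive constants $c,C$ depend only on $(m,a)$ and may change between occurrences.

## 3 SHARP LIMITS ON COHERENT SHARPENING

### 3.1 How little probability can an outcome receive?

**Theorem 3.1 (Tail floor).** *For a law $p$ and outcome $y$, let $\tau=\min\{1/|\mathcal Y|,\,T_{\beta_+}(p)_y\}$. Every rank-preserving decoder satisfies*
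$$D(p)_y+g(D)\ \ge\ \frac{c\,\tau}{\log^C(e/\tau)}.\tag{4}$$
*Conversely, at least one of the mean-coherent, rank-preserving decoders $D^0,D^{\beta_+}$ of Section 4 gives $y$ probability at most $C\tau\log(e/\tau)$.*

*Proof idea.* Refine to a depth polylogarithmic in $1/\tau$ and group the atoms into narrow bins of log-mass. If $g(D)$ is small, there is a depth at which most decoded mass is far from both extremes. In each bin between the typical log-mass and the upper extreme region, the descendants of $y$ have share at least $T_\beta(p)_y$ for some $\beta\in[0,\beta_+]$, up to a power of the depth. Rank preservation converts this share into decoded probability. Section A gives the proof of (4). □

In particular, a mean-coherent rank-preserving decoder never deletes an outcome. Since (4) covers inexact decoders, it also bounds the coherence that must be given up to delete one.

### 3.2 Giving up rank preservation does not lower the critical temperature

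For $|\mathcal Y|\ge2$ and $0<r\le\frac12\min_zp_z$, let $U_r$ be the set of laws $p'$ with $\max_z|p'_z-p_z|\le r$. Let $\overline D_r(p)$ be the average of $D(p')$ for $p'$ uniform on $U_r$.

**Theorem 3.2 (Label-blind tail floor).** *Let $\tau'=\min\{T_{\beta_-}(p)_y,T_{\beta_+}(p)_y\}$. Every label-blind decoder satisfies*
$$\overline D_r(p)_y+g(D)\ \ge\ \frac{c\,\tau'}{\log^C(1/r)}.\tag{5}$$
*At least one of the mean-coherent, label-blind decoders $D^{\beta_-},D^{\beta_+}$ has $\overline D_r(p)_y\le C\tau'\log(1/r)$.*

*Key argument.* Exchanging two atoms in the same bin changes the density of the refined law by a bounded factor. A label-blind decoder therefore cannot systematically avoid the atoms that descend from $y$. □

The averaging is necessary. Section B.3 gives a discontinuous, label-blind, mean-coherent decoder that equals Min-p at every rational law.

**Corollary 3.3 (Critical temperature).** *If $0\le\beta<\beta_+$, some mean-coherent, rank-preserving, label-blind decoder lies between two positive constant multiples of $T_\beta$ at every law and outcome. If $\beta>\beta_+$, no mean-coherent decoder that is rank-preserving or label-blind is bounded above by a constant multiple of $T_\beta$, even if the bound is required only on binary laws.*

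*Proof.* The first claim is part of Proposition 4.1. For the second, apply (4) or (5) to $p=(\varepsilon,1-\varepsilon)$, with $r=\varepsilon/2$. The proposed bound would give $\varepsilon^{\beta_+}/\log^C(1/\varepsilon)=O(\varepsilon^\beta)$ as $\varepsilon\downarrow0$, which is false. □

### 3.3 The cost of hard truncation

Suppose a decoder must discard everything outside a standard truncation set, but may reweight what remains.

**Theorem 3.4 (Sharp mean gaps under a support constraint).** *Every decoder supported on the Top-k set has $g(D)=1$. For $0<\lambda<1$, Min-p($\lambda$) also has mean gap one. Let $g^*(\lambda)$ be the infimum of $g(D)$ over rank-preserving decoders supported on $\{y:p_y\ge\lambda\max_zp_z\}$. Then*
$$\lim_{\lambda\downarrow0}\ g^*(\lambda)\log(1/\lambda)=|v_+|.\tag{6}$$

*Key argument.* The largest descendant of an atom shrinks by a factor $\lambda$ in about $n=\log(1/\lambda)/|v_+|$ rounds. Averaging greedy decoding over refinement depths below $n$ therefore nearly respects the constraint, and has gap at most $1/n$. Conversely, a large group of initially excluded tokens takes over after about $n$ rounds, and (2) applies. Section B.2 gives the proof. □

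## 4 NOISY TEMPERATURE: EXACT COHERENCE FROM A CLASSICAL FIXED POINT

We use the following result of Durrett & Liggett (1983); for the boundary case, see also Biggins & Kyprianou (2005). Let $A_1,\dots,A_m$ be positive, possibly dependent random variables. Suppose that $\mathbb E\sum A_j=1$, that $\mathbb E\sum A_j^\gamma<\infty$ for some $\gamma>1$, and that $\mathbb E\sum A_j\log A_j\le0$. Then
$$Z\overset d=\sum_jA_jZ_j\tag{7}$$
has a finite nonnegative solution that is not almost surely zero. Here the $Z_j$ are independent copies of $Z$, independent of $(A_j)$. If $\mathbb E\sum A_j\log A_j<0$, one can take $\mathbb EZ=1$. If it equals zero, then $1-\mathbb Ee^{-tZ}=O(t\log(1/t))$ as $t\downarrow0$.

For $\beta\in J$, take $A_j=e^{-\varphi(\beta)}W_j^\beta$. The hypotheses hold, with $\mathbb E\sum A_j\log A_j=-s(\beta)$. Since $\Pr(Z=0)=\Pr(Z=0)^m$, the solution is almost surely positive. With independent copies $Z_y$, define
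$$D^\beta(p)_y=\mathbb E\,\frac{p_y^\beta Z_y}{\sum_zp_z^\beta Z_z}.\tag{8}$$
This decoder uses the law of the splits, but no quotient map.

**Proposition 4.1 (Coherent temperatures).** *For $\beta\in J$, the decoder $D^\beta$ is mean-coherent and label-blind. It preserves rank if $\beta\ge0$. Writing $t=T_\beta(p)_y$, we have, uniformly over alphabets and laws,*
$$c_\beta\,t\le D^\beta(p)_y\le C_\beta\,t\quad(\beta_-<\beta<\beta_+),\qquad D^\beta(p)_y\le Ct\log(e/t)\quad(\beta=\beta_\pm),\tag{9}$$
*where $c_\beta,C_\beta>0$ depend only on $(m,a,\beta)$.*

## 5 THE CONSTANTS FOR DIRICHLET(1) REFINEMENT

For $a=1$, equation (3) becomes $\varphi(\beta)=\log m!-\sum_{j=1}^{m-1}\log(\beta+j)$. The table gives numerical values for the three multiplicities studied by Anonymous (2027).

| $m$ | Tail exponent $\beta_+$ | Critical temperature $1/\beta_+$ | Gap constant $\lvert v_+\rvert$ |
|---|---|---|---|
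| 2 | 3.311 | .302 | .232 |
| 4 | 3.636 | .275 | .544 |
| 8 | 4.049 | .247 | .930 |

For all three, temperature $.7$ has a mean-coherent counterpart in the sense of Corollary 3.3, and temperature $.2$ has none. At $m=2$, the number $\beta_++1\approx4.311$ is the height constant of random binary search trees (Devroye, 1986).

## 6 RELATED WORK AND SCOPE

**Closest invariance results.** The refinement model comes from Anonymous (2027), whose identity-only theorem specializes a naturality result in Bartels (2004). That paper also proves worst-case gaps of one for Top-k and Min-p. Theorem 3.4 shows that random splits already produce these gaps, and determines how much reweighting can help.

Sandomirskiy et al. (2026) prove that monotone, continuous choice rules whose marginals are unchanged in product menus are random-coefficient logits. In decoding terms, every token is split by the *same* arbitrary vector, and the invariant rules are mixtures of temperatures. Arbitrarily low temperatures are allowed there. The positive critical temperature appears when tokens are split independently. Zeng (2026) studies a different dependence on grouping, with nucleus sampling applied at each node of a tree.

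**Relation to branching random walks.** The freezing point is classical (Derrida & Spohn, 1988), as is the obstruction to solving (7) beyond it (Durrett & Liggett, 1983). That obstruction limits the construction (8). Theorems 3.1 and 3.2 show that the same exponent limits arbitrary decoders in their respective classes.

The probabilistic tools have established precedents. The occupation estimate in Lemma A.1 is a coarse relative of the barrier results of Fang & Zeitouni (2010) and Jaffuel (2012), and of the local-time bounds of Aïdékon et al. (2024). Lemma A.2 uses the standard truncated second moment with cyclic shifts; see Addario-Berry & Reed (2009). Biggins (1992) gives sharper particle counts for parameters in compact subsets of the interior of $J$.

**Limitations.** The tail exponent is sharp, but the logarithmic factor is not determined. The lower bounds use coherence on very large alphabets and give no useful numerical guarantee at a fixed vocabulary size. We average over splits before taking TV, whereas the experiments of Anonymous (2027) condition on a fixed split map. By convexity, our lower bounds remain valid with $g(D)$ replaced by the worst-case expected conditional gap. Our upper bounds concern the averaged law only. We make no claim about generation quality.

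## 7 CONCLUSION

Invariance to independent random refinement permits sharpening up to the exponent $\beta_+$. Rank-preserving rules that truncate cannot be invariant, and under a Min-p constraint their best mean gap is asymptotic to $|v_+|/\log(1/\lambda)$. Both limits are determined by the moments of a single split.

## A PROOFS OF THE TAIL FLOORS

Repeated splitting grows an independent $m$-ary tree from each outcome. For a vertex $u$ of depth $|u|$, let $S_u$ be the sum of the log-weights on its ancestral path. Its mass is $q_u=p_{\pi(u)}e^{S_u}$. Write $\mu_n=D(p^{(n)})$ and $b=\max_{\beta\in J}|\beta|$.

For $\beta\in J$, tilt the law of $\log W_1$ by the factor $me^{\beta x-\varphi(\beta)}$ and subtract the resulting mean $\varphi'(\beta)$. Let $R$ be the random walk from zero with these centered steps, whose variance is $\varphi''(\beta)$. Put $\widetilde S_u=S_u-|u|\varphi'(\beta)$. Changing measure along each path gives the many-to-one identity on a single tree: for $F\ge0$,
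$$\mathbb E\sum_{|u|=k}F(\widetilde S_{u_0},\dots,\widetilde S_{u_k})=e^{ks(\beta)}\,\mathbb E\big[e^{-\beta R_k}F(R_0,\dots,R_k)\big].\tag{10}$$
Here $u_0,\dots,u_k=u$ is the ancestral path.

### A.1 A nearly coherent decoder leaves the extremes

Let $\ell$ be an integer exceeding a sufficiently large constant $\ell_0(m,a)$, and let $N=16\ell^7$. Call a vertex *interior* if
$$|u|v_-+\ell^2\le S_u\le|u|v_+-\ell^2.$$

**Lemma A.1.** *Suppose $|\mathcal Y|\le e^\ell$ and $Ng(D)\le1/20$. Let the initial law be deterministic, or random and independent of the splits. There is a deterministic integer $n\in(N/2,N]$ with $\mathbb E\,\mu_n(\text{interior vertices})\ge2/3$.*

*Proof.* Fix $\beta\in\{\beta_-,\beta_+\}$, and put $V(u)=-\beta\widetilde S_u$ and $h=|\beta|\ell^2$. A noninterior vertex has $V(u)<h$ for one of the two choices of $\beta$.

On each tree, $\sum_{|u|=k}e^{-V(u)}$ is a nonnegative martingale of mean one, since $s(\beta)=0$. By the maximal inequality, the probability that some vertex has $V(u)<-h$ is at most $e^{-h}$.

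Now count the vertices at which a path makes its $\ell^7$-th visit to $[-h,h]$ without having gone below $-h$. Sum (10) over depths. The expected count is at most $e^h$ times the probability that the walk $-\beta R$ makes $\ell^7$ such visits before going below $-h$.

By the central limit theorem, this walk, started anywhere in $[-h,h]$, is below $-h$ after $\ell^4$ steps with probability at least $c$. Apply the strong Markov property at visits whose indices differ by $\ell^4+1$. The expected count is then at most
$$e^h(1-c)^{\lfloor(\ell^7-1)/(\ell^4+1)\rfloor}\le e^{h-c\ell^3}.$$
Take a union bound over both choices of $\beta$ and at most $e^\ell$ trees. With probability $1-o(1)$ as $\ell\to\infty$, every path in the forest has at most $2\ell^7$ noninterior vertices.

Sample a depth-$N$ vertex from $\mu_N$, and let $\xi_n$ be its ancestor at depth $n$. There are $8\ell^7$ depths in $(N/2,N]$, so one of them satisfies
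$$\Pr(\xi_n\text{ is noninterior})\le\tfrac14+o(1).$$
Given the initial law and the first $n$ rounds, $\xi_n$ has law $K^{N-n}D(p^{(n)})$. By (2), this is within $1/20$ of $\mu_n$ in TV. Finally, $\frac14+\frac1{20}+o(1)\le\frac13$. □

### A.2 Counting descendants in narrow bins

Define
$$\Lambda(k,x)=\min_{\beta\in J}\{k\varphi(\beta)-\beta x\}.$$
This function is Lipschitz in $(k,x)$. If $x=k\varphi'(\beta)$ with $\beta\in J$, the minimum is attained at $\beta$ and equals $ks(\beta)\ge0$. Since $\varphi''$ is bounded below on $J$, minimizing a quadratic lower bound gives, at such $x$,
$$\Lambda(k,x+t)\ge\Lambda(k,x)-\beta t-Ct^2/k\qquad(t\in\mathbb R).\tag{11}$$

**Lemma A.2.** *Let $n$ be large and $x\in[nv_-+n^{1/4},\,nv_+-n^{1/4}]$. On one tree, with probability at least $1-n^{-5}$,*
$$\#\{u:|u|=n,\ S_u\in[x,x+1/n)\}\ \ge\ n^{-C}e^{\Lambda(n,x)}.$$

*Proof.* We first obtain a polynomially small success probability, then amplify it.

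*First moment.* Let $n/2\le k\le n$ and $x'=k\varphi'(\beta)$ with $\beta\in J$. Let $G$ count the depth-$k$ vertices $u$ such that $\widetilde S_u\in[0,1/n)$ and $\beta\widetilde S_{u_j}\le b$ for all $j\le k$.

The characteristic function of a step of $R$ has modulus
$$\frac{|\Gamma(a+\beta+it)|\,\Gamma(ma+\beta)}{\Gamma(a+\beta)\,|\Gamma(ma+\beta+it)|}.$$
This is jointly continuous, less than one for $t\ne0$, and $O(|t|^{-(m-1)a})$ uniformly on $J$. The steps have uniformly bounded third absolute moments and variances bounded away from zero. Hence the Fourier proof of the local limit theorem for densities (Feller, 1971, XV.5) applies uniformly in $\beta\in J$. It gives
$$\Pr\big(R_k\in[0,1/n)\big)\ge cn^{-3/2}.$$

On this event, rotate the increments cyclically to start just after a maximizer of $j\mapsto\beta R_j-(j/k)\beta R_k$. The rotated walk $R'$ satisfies $\beta R'_j\le(j/k)\beta R_k\le b$ for every $j$. Rotations preserve the law of the increments, so the barrier reduces the probability by a factor of at most $k$. By (10),
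$$\mathbb EG\ge cn^{-5/2}e^{ks(\beta)}.$$

*Second moment.* Condition on the path to a vertex $w$ of depth at most $k$. Its subtree contributes to $G$ only if $\beta\widetilde S_w\le b$. In that case, (10) bounds its expected contribution by
$$e^{(k-|w|)s(\beta)+\beta\widetilde S_w+b}\le e^{ks(\beta)+2b}.$$
Fix a depth-$k$ vertex $u$ and condition on all split vectors along its path. Every other depth-$k$ vertex lies in one of at most $mk$ subtrees branching off this path, and the splits inside those subtrees are independent of the conditioning. Therefore
$$\mathbb EG^2\le\big(1+mk\,e^{ks(\beta)+2b}\big)\,\mathbb EG.$$
The Paley–Zygmund inequality gives $\Pr(G\ge\mathbb EG/2)\ge cn^{-7/2}$. For large $n$, uniformly in $x'\in[kv_-,kv_+]$, it follows that
$$\Pr\Big(\#\{u:|u|=k,\ S_u\in[x',x'+1/n)\}\ge n^{-3}e^{\Lambda(k,x')}\Big)\ge n^{-4}.\tag{12}$$

*Amplification.* Put $j=\lceil6\log_2n\rceil$ and $k=n-j$. Since $|\log W_1|$ has an exponential moment, there is a constant $A$ such that $\Pr(|S_w|>Aj)\le2^{-j}\le n^{-6}$ at depth $j$. By Markov's inequality, with probability at least $1-2n^{-6}$, at least $m^j/2\ge n^6/2$ vertices at that depth satisfy $|S_w|\le Aj$.

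For each such $w$, the point $x'=x-S_w$ lies in $[kv_-,kv_+]$, and $\Lambda(k,x')\ge\Lambda(n,x)-C\log n$. Apply (12) to their conditionally independent subtrees. All trials fail with probability at most $e^{-n^2/2}$, and a single success gives the claimed count. □

Return to the forest, with $n\in(N/2,N]$. For $i\in\mathbb Z$, set
$$x_i=n\varphi'(0)+i/n,\qquad B_i=\{u:|u|=n,\ \log q_u\in[x_i,x_{i+1})\}.$$
Let $M_i=|B_i|$, and let $M_i^y$ count the descendants of $y$ in $B_i$. Call $i$ *admissible* if $x_i\in[nv_-+\ell^2/2,\,nv_+-\ell^2/2]$. For admissible $i$, define $\beta_i\in J$ by $n\varphi'(\beta_i)=x_i$. The index $0$ is admissible, with $\beta_0=0$.

**Lemma A.3.** *Suppose $p_y\ge e^{-\ell}$. With probability $1-O(1/n)$, uniformly in $p$, we have $M_0^y\ge n^{-C}m^n$ and*
$$\min\{M_i^y,M_{i+1}^y\}\ge n^{-C}\,T_{\beta_i}(p)_y\,M_i\qquad\text{for all admissible }i.\tag{13}$$

*Proof.* There are $O(n^2)$ admissible indices. For each of them,
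$$\mathbb EM_i\le e^{b-\beta_ix_i}\,\mathbb E\sum_{|u|=n}q_u^{\beta_i}=e^{b+\Lambda(n,x_i)}\sum_zp_z^{\beta_i}.$$
By Markov's inequality, with probability $1-O(1/n)$ they all satisfy
$$M_i\le n^3e^{\Lambda(n,x_i)}\sum_zp_z^{\beta_i}.$$

Apply Lemma A.2 to the tree of $y$ at $x_i+t$, for $t=-\log p_y$ and $t=-\log p_y+1/n$. These points are in its range because $0\le t\le\ell+1$ and $n^{1/4}\le2\ell^{7/4}$. Also $t^2/n\le1$. By (11) and a union bound, with probability $1-O(n^{-3})$ all admissible indices satisfy
$$\min\{M_i^y,M_{i+1}^y\}\ge n^{-C}e^{\Lambda(n,x_i)}p_y^{\beta_i}.$$
The last two displays give (13). At $i=0$, use $\Lambda(n,x_0)=n\log m$. □

### A.3 Rank-preserving decoders

*Proof of (4).* The function $\beta\mapsto\log T_\beta(p)_y$ is concave. Thus
$$\tau=\min_{0\le\beta\le\beta_+}T_\beta(p)_y\le T_1(p)_y=p_y.$$
Take $\ell=\max\{\ell_0+1,\lceil\log(1/\tau)\rceil\}$, so that $|\mathcal Y|\le e^\ell$ and $p_y\ge e^{-\ell}$. If $Ng(D)>1/20$, then (4) already holds. Otherwise choose $n$ by Lemma A.1 and work on the event of Lemma A.3.

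Every atom of $B_{i+1}$ is heavier than every atom of $B_i$. If $B_i$ is nonempty, each atom of $B_{i+1}$ therefore receives probability at least $\mu_n(B_i)/M_i$. For admissible $i\ge0$ we have $\beta_i\in[0,\beta_+]$, so (13) yields
$$\mu_n\big(B_{i+1}\cap\pi^{-1}(y)\big)\ge n^{-C}\tau\,\mu_n(B_i).$$
The set $B_-=\bigcup_{i<0}B_i$ has at most $|\mathcal Y|m^n$ atoms, all lighter than those of $B_0$. The same comparison gives
$$\mu_n\big(B_0\cap\pi^{-1}(y)\big)\ge\frac{M_0^y}{|\mathcal Y|m^n}\,\mu_n(B_-)\ge n^{-C}\tau\,\mu_n(B_-).$$

An interior vertex at depth $n$ has $\log q_u\le S_u\le nv_+-\ell^2$. It therefore belongs to $B_-$ or to an admissible bin with $i\ge0$. The sets on the left of these inequalities are disjoint. Summing and taking expectations, with (2), gives
$$D(p)_y+ng(D)\ge\mathbb E\,\mu_n(\pi^{-1}(y))\ge n^{-C}\tau\big(\tfrac23-O(1/n)\big).$$
Since $n\le16\ell^7\le C\log^7(e/\tau)$, this proves (4). □

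### A.4 Label-blind decoders

*Proof of (5).* Take $\ell=\max\{\ell_0+1,\lceil\log(1/r)\rceil\}$. Every law in $U_r$ has all coordinates at least $e^{-\ell}$, and $|\mathcal Y|\le e^\ell$. As before, we may assume $Ng(D)\le1/20$.

Put $r'=r-e^{-3\ell}$. Let $\mathbb E_r$ and $\mathbb E_{r'}$ refer to an initial law $p'$ drawn uniformly from $U_r$ and $U_{r'}$, respectively. These sets are homothetic, with volume ratio
$$(r/r')^{|\mathcal Y|-1}\le(1-e^{-2\ell})^{-e^\ell}\le2.$$

Choose $n$ by Lemma A.1 under $\mathbb E_{r'}$. Every interior vertex at depth $n$ now lies in an admissible bin. For $p'\in U_r$ and $\beta\in J$, we have $T_\beta(p')_y\ge cT_\beta(p)_y\ge c\tau'$, by $p'_z/p_z\in[\frac12,\frac32]$ and log-concavity in $\beta$. Applying Lemma A.3 conditionally on $p'$ gives
$$I:=\mathbb E_{r'}\sum_{i\text{ admissible}}\mu_n(B_i)\frac{M_i^y}{M_i}\ \ge\ cn^{-C}\tau'.\tag{14}$$
Empty bins contribute zero throughout.

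To bound $I$ from above, consider the vector $q=(q_u)_{|u|=n}$. Given a vertex mass $q_w$, its first $m-1$ child masses have density proportional to $q_w^{1-ma}\prod_{j=1}^mq_{wj}^{a-1}$. These coordinates, together with $|\mathcal Y|-1$ root masses, parametrize the simplex of vectors $q$ affinely. Under $\mathbb E_r$, the density of $q$ is therefore
$$f_r(q)=\kappa\,\frac{\mathbf 1\{\pi_\#q\in U_r\}}{\mathrm{vol}(U_r)}\prod_{|w|<n}\Big(q_w^{1-ma}\prod_{j=1}^mq_{wj}^{a-1}\Big),$$
where $\kappa$ does not depend on $r$ or $q$.

Let $\sigma$ exchange the masses of two depth-$n$ vertices $u,u'$ in the same admissible bin. Only the at most $2(n+1)$ vertices on their paths change mass, each by a factor in $[e^{-1/n},e^{1/n}]$. The product thus changes by a bounded factor. Each root mass changes by at most $e^{nv_+}\le e^{-3\ell}$. Consequently
$$f_{r'}(\sigma q)\le Cf_r(q).\tag{15}$$

Expand (14) as
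$$I=\sum_{i\text{ admissible}}\ \sum_{u\in\pi^{-1}(y)}\ \sum_{u'}\int D(q)_{u'}\,\frac{\mathbf 1\{u,u'\in B_i\}}{M_i}\,f_{r'}(q)\,dq.$$
In each integral, substitute $\sigma q$ for $q$. The indicator, $M_i$, and Lebesgue measure are unchanged. Label blindness gives $D(\sigma q)_{u'}=D(q)_u$. Apply (15) and sum over $u'$, which cancels the denominator. Then
$$I\le C\,\mathbb E_r\,\mu_n(\pi^{-1}(y))\le C\big(\overline D_r(p)_y+ng(D)\big).$$
Together with (14) and $n\le C\log^7(1/r)$, this proves (5). □

## B MATCHING CONSTRUCTIONS AND HARD TRUNCATION

### B.1 Noisy temperature

*Proof of Proposition 4.1.* Label blindness is immediate. After refinement, the weights in (8) within the fiber of $y$ sum to
$$p_y^\beta e^{\varphi(\beta)}\sum_jA_{yj}Z_{yj}.$$
By (7), the last sums are independent copies of $Z$. The common factor cancels, so $KD^\beta=D^\beta$. If $\beta\ge0$ and $p_y>p_z$, exchanging $Z_y$ with $Z_z$ shows that $D^\beta(p)_y\ge D^\beta(p)_z$.

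We next show that $\mathbb EZ^{-1}<\infty$. Let $\psi(x)=\mathbb Ee^{-xZ}$. There is a deterministic $c_0\in(0,1)$ with $\max_jA_j\ge c_0$. Equation (7) gives
$$\psi(x)\le\psi(c_0x)\,\mathbb E\,\psi\big(x\min_jA_j\big).$$
The last expectation tends to zero as $x\to\infty$, because $Z>0$ almost surely. Hence $x^2\psi(x)\le(c_0x)^2\psi(c_0x)$ for large $x$. Iteration shows that $x^2\psi(x)$ is bounded, and so $\mathbb EZ^{-1}=\int_0^\infty\psi(x)\,dx<\infty$.

The bounds are trivial on a singleton alphabet. Otherwise write
$$D^\beta(p)_y=\mathbb E\,\frac{tZ}{tZ+(1-t)\overline Z},$$
where $\overline Z$ is a convex combination of copies of $Z$ and is independent of $Z$. For the upper bounds we may assume $t\le1/2$. Use convexity in $\overline Z$, then $x/(1+x)\le1-e^{-x}$, then concavity of $1-\psi$. With an independent copy $Z'$,
$$D^\beta(p)_y\le\mathbb E\frac{tZ}{tZ+Z'/2}\le\mathbb E\big[1-\psi(2t/Z')\big]\le(1+2\mathbb EZ^{-1})\big(1-\psi(t)\big).$$
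The result quoted in Section 4 gives both upper bounds in (9). When $\mathbb EZ=1$, Jensen's inequality in $\overline Z$ gives the lower bound $t\,\mathbb E[Z/(1+Z)]$. □

The converse in Theorem 3.1 follows because $D^0$ is uniform. For the converse in Theorem 3.2, note that on $U_r$ the value $T_{\beta_\pm}(p')_y$ is at most $CT_{\beta_\pm}(p)_y$ and at least $r^{b+1}$.

### B.2 Support constraints

*Proof of Theorem 3.4.* Let $Y_y^{(j)}=\max e^{S_u}$, over depth-$j$ descendants $u$ of $y$. For fixed $j$, these variables are independent and identically distributed. They are nonincreasing in $j$ and atomless for $j\ge1$.

*Top-k.* Take $p$ uniform on $M$ outcomes. The law $D(p)$ is supported on at most $k$ parents. By symmetry, a given parent owns one of the $k$ largest children with probability at most $k/M$. Thus $g(D)\ge1-k^2/M$ for every $M$.

*Min-p.* Take $p\propto(1,\lambda',\dots,\lambda')$, with $M$ copies of $\lambda'<\lambda$. Min-p returns the first parent. Condition on a value $Y_1^{(1)}<\lambda'/\lambda$. In unnormalized units, the child threshold is at most $\lambda\max\{Y_1^{(1)},\lambda'\}<\lambda'$. Each other parent independently has a child above this bound with positive probability. As $M\to\infty$, the first parent's share of retained mass tends to zero. The mean gap is therefore at least $\Pr(Y_1^{(1)}<\lambda'/\lambda)$, which tends to one as $\lambda'\uparrow\lambda$.

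*Upper bound in (6).* Put $d=\log(1/\lambda)$, and let $n$ be the largest integer with $n|v_+|+n^{1/4}\le d$. Let $\mathrm{Gr}$ be greedy decoding with uniform tie-breaking, and define
$$\widehat D=\frac1n\sum_{j=0}^{n-1}K^j\mathrm{Gr}.$$
Since $K\widehat D-\widehat D=(K^n\mathrm{Gr}-\mathrm{Gr})/n$, we have $g(\widehat D)\le1/n$. The decoder $K^j\mathrm{Gr}$ selects a maximizer of $p_yY_y^{(j)}$, so it preserves rank by exchangeability.

Fix a most probable parent $y^*$. For $j<n$, the selected outcome can lie outside the Min-p set only if $Y_{y^*}^{(n)}<\lambda$. Lemma A.2 at $x=nv_+-n^{1/4}$ bounds the probability of this event by $n^{-5}$.

Let $D(p)$ be $\widehat D(p)$ conditioned on the Min-p set. Then $D$ preserves rank and is uniformly within $n^{-5}$ of $\widehat D$ in TV. Hence
$$g^*(\lambda)\le1/n+2n^{-5}=(1+o(1))\,|v_+|/d.$$

*Lower bound in (6).* Let $D$ preserve rank and satisfy the support constraint. Take $p\propto(1,\lambda/2,\dots,\lambda/2)$ with $M$ small entries, so that $D(p)_1=1$. Put $n=\lceil(d+\sqrt d)/|v_+|\rceil$. Markov's inequality gives
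$$\Pr\big(Y_1^{(n)}\ge\lambda/4\big)\le(4/\lambda)^{\beta_+}e^{n\varphi(\beta_+)}\le4^{\beta_+}e^{-\beta_+\sqrt d}.$$
Let $M'$ count the other parents with $Y_y^{(n)}>1/2$. Each of them has a descendant of unnormalized mass greater than $\lambda/4$. For fixed $\lambda$, we have $M'\to\infty$ in probability as $M\to\infty$.

If $Y_1^{(n)}<\lambda/4$ and $M'>0$, rank preservation gives each of the first parent's $m^n$ descendants probability at most $1/M'$. Letting $M\to\infty$ in (2) yields
$$n\,g(D)\ge1-4^{\beta_+}e^{-\beta_+\sqrt d}.$$
This bound is uniform in $D$ and matches the upper bound. □

### B.3 Why Theorem 3.2 averages over a neighborhood

Let $\Pi(p)$ be the partition of $\mathcal Y$ generated by all subsets of rational mass. Apply Min-p to the block masses, and divide each block's output among its members in proportion to $p$. This defines a Borel, label-blind decoder.

A set of children that contains part, but not all, of some fiber has a mass with an atomless law. That mass is almost surely irrational. Hence the blocks of $\Pi(L_W(p))$ are almost surely the preimages of the blocks of $\Pi(p)$, and the decoder is mean-coherent.

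At a rational law all blocks are singletons, so the decoder equals Min-p and can assign probability zero. Thus (5) has no pointwise version for arbitrary label-blind decoders.
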